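# Finitely Many Rounds of Adaptivity Suffice for Sampling Lipschitz Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz function on the unit ball can be optimized with close to the fewest possible queries by evaluating it on a fixed net. We ask how much adaptivity is needed to *sample* from $\exp(-\lambda f)$. For $\sqrt{d\ln d}\ll\lambda\ll d$, write the query complexity as $\exp(c\lambda^2/d)$. With one batch of queries $c=1/2$, and with unlimited adaptivity $c=1/8$. We show that two batches give an exponent strictly between these, and that $r$ batches come within $2^{2-r}$ of $1/8$. Our main result is that this hierarchy collapses: an absolute constant number of batches attains the exponent $1/8$. The proofs rest on a new bound for the Ornstein–Uhlenbeck semigroup on the sublevel sets of a Lipschitz function.

## 1 Introduction

Let $\mathcal F_{Lip}$ be the family of $1$-Lipschitz functions on the unit ball of $\mathbb R^d$, accessed through an evaluation oracle. Talwar [Tal19] compares two tasks on this family.

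- **Optimize$(f,\varepsilon)$:** Return a point whose value is within $\varepsilon$ of the minimum.
- **Sample$(f,\lambda,\eta)$:** Return a point whose law is within total variation distance $\eta$ of $\mathcal D_f^\lambda\propto\exp(-\lambda f)$.

He shows that rejection sampling solves the second task with $O(e^{2\lambda})$ queries, while the first needs $(1/4\varepsilon)^d$. We study a second resource. An algorithm has *$r$ rounds* if it submits its queries in $r$ batches, each chosen using the answers to the earlier ones. Rounds are of little use for optimization, since one batch of $(3/\varepsilon)^d$ net points solves the problem. *How many rounds does an optimal sampler need?*

Put $L=\lambda/\sqrt d$. For $\lambda\ll d$, sampling from $\mathcal D_f^\lambda$ resembles sampling a Gaussian tilted by an $L$-Lipschitz function. Importance sampling does this in one round with about $e^{L^2/2}$ queries. Vence-Nogueira [Ven26] recently showed that with unrestricted adaptivity, the Gaussian problem has complexity $\Theta(Le^{L^2/8})$. We determine how much adaptivity this fourth root requires.

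**Theorem 1.** *Let $d\to\infty$ with $\lambda/\sqrt{d\ln d}\to\infty$ and $\lambda/d\to0$. Let $Q_r$ be the least number of queries with which an $r$-round algorithm solves Sample$(f,\lambda,1/4)$ for all $f\in\mathcal F_{Lip}$, and define $Q_\infty$ without a limit on rounds. Then:*

1. $\ln Q_1=(\frac12+o(1))L^2$.
2. $(0.17-o(1))L^2\le\ln Q_2\le(2-\sqrt3+o(1))L^2$.
3. $\ln Q_r\le(\frac18+2^{2-r}+o(1))L^2$ *for every fixed $r$.*
4. *Both $\ln Q_{500}$ and $\ln Q_\infty$ equal $(\frac18+o(1))L^2$.*

Our algorithms have error $o(1)$ and use only function values. The lower bounds also allow derivative queries.

The bound in part 3 comes from multilevel splitting. We simulate Brownian paths and clone those that reach low values of $f$. The progress made roughly doubles in each round. The same pattern occurs in parallel maximum finding [Val75] and batched bandits [GHRZ19], and in those problems no fixed number of rounds reaches the adaptive exponent. *Is the hierarchy infinite for sampling too?*

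Part 4 says that it is not. Splitting starts slowly only on the part of the target that nearly saturates Gaussian concentration. Paths leading to that part have an almost constant drift. We show that after a bounded number of splitting rounds, the gradient at some simulated point reveals this drift. The drift lets us discard almost all starting points, and for the few that remain we can afford the suboptimal exponent of part 3.

We have not optimized the constant $500$. By part 2, the least possible value is at least $3$.

Section 2 reduces the problem to the Gaussian setting, and Section 3 proves the lower bounds. Section 4 analyzes splitting, and Section 5 proves the collapse. Section 6 discusses related work. Two routine proofs appear in the Appendix.

## 2 Preliminaries

Throughout, $L\to\infty$ and all $o(1)$ terms are uniform over the function being sampled. We assume exact real arithmetic.

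Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$ and let $\xi\sim\gamma$. For an $L$-Lipschitz $g$, let $\nu_g=e^g\gamma$, with total mass $Z$. The *Gaussian problem* is to sample from $\nu_g/Z$. We use the log-Sobolev inequality $\int\rho\ln\rho\,d\gamma\le\frac12\int\rho|\nabla\ln\rho|^2d\gamma$ for probability densities $\rho$ [Gro75], and its consequence
$$\mathbb E\,e^{s(g(\xi)-\mathbb Eg(\xi))}\le e^{s^2L^2/2}.\tag{1}$$
By (1) and Jensen's inequality, $|\ln Z-g(\xi)|\le L^2$ with probability $1-o(1)$.

**Lemma 2 (Ball to Gaussian).** *In the range of Theorem 1, sampling from $\mathcal D_f^\lambda$ reduces to the Gaussian problem with $n=d+2$ and Lipschitz constant $(1+o(1))\lambda/\sqrt d$. The reduction preserves queries and rounds, and adds $o(1)$ to the error.*

The proof is in Appendix A.1.

Our algorithms output a finitely supported random measure $\hat\nu$. We call it *accurate* for a measure $\nu$ if, for each Borel set $A$, we have $\hat\nu(A)=\nu(A)+o(Z)$ with probability $1-o(1)$, at rates independent of $A$. If $\hat\nu$ is accurate for $\nu_g$, then a draw from its normalization solves the Gaussian problem with error $o(1)$. Its mass is $(1+o(1))Z$ with probability $1-o(1)$.

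Let $(W_t)_{0\le t\le1}$ be Brownian motion in $\mathbb R^n$, and define
$$X_t=\frac{W_t}{\sqrt t},\qquad G_t=\frac{g(X_t)}{L^2},\qquad M_t=\mathbb E[e^{g(W_1)}\mid W_t],\qquad \ell_t=\frac{\ln M_t}{L^2}.$$
An algorithm can read $G_t$ with one query, but it cannot read $\ell_t$ for $t<1$. Note that $\ell_1=G_1$.

In the time variable $\tau=\frac12\ln(1/t)$, the process $X$ is the stationary Ornstein–Uhlenbeck process. Its generator is $\mathcal A=\Delta-x\cdot\nabla$ and we write $P_\tau$ for its semigroup. Thus $M_t=(P_\tau e^g)(X_t)$.

As a function of $W_t$, $\ln M_t$ is $L$-Lipschitz. So (1) and Jensen's inequality give
$$\mathbb E[M_{t+s}^2\mid W_t]\le e^2M_t^2\qquad(0\le s\le L^{-2}).\tag{2}$$

Let $\Pi$ be Wiener measure reweighted by $e^{g(W_1)}/Z$. For $t<1$, let $Lv_t$ be the gradient of $\ln M_t$ in $W_t$, so $|v_t|\le1$. This is Föllmer's drift (see [Leh13, ELS20]). Under $\Pi$, $v_t$ is a martingale, and there is a Brownian motion $B$ with
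$$dW_t=Lv_t\,dt+dB_t,\qquad \ell_t=\frac{\ln Z}{L^2}+\frac12\int_0^t|v_s|^2ds+\frac1L\int_0^tv_s\cdot dB_s.\tag{3}$$

## 3 Two Rounds Are Not Enough

**Theorem 3 (Lower Bounds).** *In the range of Theorem 1, consider an algorithm making at most $e^{cL^2}$ queries, for a constant $c$. It has error $1-o(1)$ on some $f\in\mathcal F_{Lip}$ in each of these cases: (i) $c<1/8$; (ii) it has one round and $c<1/2$; (iii) it has two rounds and $c=0.17$.*

*Proof.* Pick a random orthonormal frame $e_1,\dots,e_k$ with $k\le3$, and set $s_i(x)=(d/\lambda)\langle e_i,x\rangle$. We take $f=-(\lambda/d)F(s)$, so that $-\lambda f=L^2F(s)$. Here $F$ is the maximum of $\langle\alpha,s\rangle-\frac12$ and one or two *covers*. The vector $\alpha$ is a unit vector with $\alpha_k>0$, and each cover $C$ is $1$-Lipschitz and satisfies
$$\sup_s\,\big(C(s)-|s|^2/2\big)<0.\tag{4}$$
Then $f\in\mathcal F_{Lip}$.

Under $\mathcal D_f^\lambda$, the density of $s$ is proportional to $e^{L^2F(s)}(1-\lambda^2|s|^2/d^2)_+^{(d-k)/2}$. The logarithm of the second factor, divided by $L^2$, tends to $-|s|^2/2$ locally uniformly and is at most $-|s|^2/4$. By (4), $F-|s|^2/2$ has the unique maximizer $\alpha$. So by Laplace's method, $s_k\to\alpha_k$ in probability under the target.

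We choose the instances as follows, always with a constant $a>0$ such that $a^2/2>c$.

*(i)* Take $k=1$, $\alpha=1$, $a<\frac12$ and the constant cover $C_0=a-\frac12$. Then $F=C_0$ on $\{|s|<a\}$.

*(ii)* Take $k=2$, $a<1$, $0<\delta<(1-a)^2/2$, and
$$\alpha=(\sqrt{1-\delta^2},\delta),\qquad C_1=\alpha_1\min(s_1,a)+\delta-\tfrac12.$$
The supremum in (4) is at most $\delta-(1-a)^2/2$, and $F=C_1$ on $\{|s|<a\}$.

*(iii)* Take $k=3$, $a=0.584$, $\delta=10^{-5}$, $\alpha=(0.8,\sqrt{0.36-\delta^2},\delta)$, and
$$C_1=0.35s_1+0.75a+\delta-\tfrac12,\qquad C_2=0.8s_1+\alpha_2\min(s_2,a)+\delta-\tfrac12.$$
The suprema in (4) are at most $\delta-0.00075$ and $\delta-0.000128$. On $\{|(s_2,s_3)|<a\}$ we have $F=\max(C_1,C_2)$. Since $|\alpha-(0.35,0,0)|=0.75$, we have $F=C_1$ on $\{|s|<a\}$.

Now run the algorithm against a substitute oracle. In case (i) the substitute always uses $C_0$ in place of $F$. Otherwise it uses $C_1$ in round one and $\max(C_1,C_2)$ in round two. The queries of round $i$ then depend on the frame only through $e_1,\dots,e_{i-1}$, and in case (i) not at all.

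For a point of the ball chosen in this way, the tail bound for the projection of a random unit vector gives
$$\Pr[\,|(s_i,\dots,s_k)|\ge a\,]\le e^{-(a^2/2-o(1))L^2},$$
where $i=1$ in case (i). By a union bound, with probability $1-o(1)$ the substitute agrees with $f$ near every query, and the two runs coincide.

The output of the substitute run depends on the frame only through $e_1,\dots,e_{k-1}$. It therefore has $\mathbb Es_k^2=O(L^{-2})$. So for some frame, the event $\{s_k>\alpha_k/2\}$ has probability $o(1)$ under the output and $1-o(1)$ under the target. ∎

## 4 Each Round Halves the Excess

The following inequality says that a path cannot have a large $\ell_t$ unless the visible quantity $G_t$ is also large. Define
$$\kappa_\theta(h)=\frac12\Big(h+\frac{1-\theta^2}2\Big)_+^2.$$

**Theorem 4 (Second Moment on Sublevel Sets).** *Let $g$ be $L$-Lipschitz with $Z\le1$. Let $\theta=0$, or let $\theta\in(0,1)$ and $g\le(1-\theta)^2L^2/2$. Then for all $\tau\ge0$ and $h\in\mathbb R$,*
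$$\int_{\{g\le hL^2\}}(P_\tau e^g)^2\,d\gamma\le e^{\kappa_\theta(h)L^2}.$$

*Proof.* For measurable $0\le\psi\le1$, put $I=\int\psi(P_\tau e^g)^2d\gamma$. We show that if $I>1$, then
$$\frac1I\int g\,\psi\,(P_\tau e^g)^2d\gamma\ \ge\ L\sqrt{2\ln I}-\frac{(1-\theta^2)L^2}2.\tag{5}$$
Taking $\psi$ to be the indicator of $\{g\le hL^2\}$ gives the theorem.

We may assume that $g$ and $\psi$ are smooth and constant outside a compact set, and that $\psi>0$. Indeed, we can clamp $g$ between $\pm L(R-|x|)_+$, mollify, and subtract a vanishing constant to keep $Z\le1$. Approximating $\psi$ almost everywhere, (5) passes to the limit by dominated convergence.

For $s\in[0,\tau]$ define
$$\phi_s=P_{\tau-s}e^g,\qquad\chi_s=P_s(\psi\phi_0)/I,\qquad\rho_s=\phi_s\chi_s.$$
Since $P_s$ is self-adjoint, each $\rho_s$ is a probability density with respect to $\gamma$. Let $U(s)$, $V(s)$ and $\Gamma(s)$ be the means of $\ln\phi_s$, $\ln\chi_s$ and $g$ under $\rho_s\gamma$. Jensen's inequality gives $V=\int\rho_s\ln(\rho_s/\phi_s)\,d\gamma\ge-\ln Z\ge0$.

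Write $a=\nabla\ln\phi_s$ and $b=\nabla\ln\chi_s$, and take norms and inner products in $L^2(\rho_s\gamma)$. We have $\partial_s\rho_s=\phi_s\mathcal A\chi_s-\chi_s\mathcal A\phi_s$. Integration by parts gives $\int F\,\partial_s\rho_s\,d\gamma=\langle\nabla F,a-b\rangle$, and also $\int\chi_s\mathcal A\phi_s\,d\gamma=\int\phi_s\mathcal A\chi_s\,d\gamma=-\langle a,b\rangle$. Hence
$$U'=\|a\|^2,\qquad V'=-\|b\|^2,\qquad\Gamma'\le L\|a-b\|.$$

Let $J=U-V$. The log-Sobolev inequality gives $\|a+b\|^2\ge2(U+V)\ge2J$. Also $J$ is nondecreasing, and $J(0)=\ln I-\int\rho_0\ln\psi\,d\gamma\ge\ln I>0$. Therefore
$$J'=\|a\|^2+\|b\|^2\ge\|a+b\|\,\|a-b\|\ge\sqrt{2J}\;\Gamma'/L.$$
With $y=\sqrt{2J(\tau)}$, integration yields $\Gamma(\tau)-\Gamma(0)\le Ly-L\sqrt{2\ln I}$. Since $\Gamma(\tau)=U(\tau)\ge y^2/2$, we get
$$\Gamma(0)\ge L\sqrt{2\ln I}-(Ly-y^2/2).$$
The last bracket is always at most $L^2/2$. If $\theta>0$, then $y^2/2\le\sup g$ forces $y\le(1-\theta)L$, and the bracket is at most $(1-\theta^2)L^2/2$. This proves (5). ∎

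We will also use the elementary bound
$$\min\big(\tfrac12,\kappa_0(h)\big)\le\tfrac18+\tfrac34h_+.\tag{6}$$

### 4.1 Splitting

Fix an integer $T\ge L^2$, and call the multiples of $1/T$ in $[0,1]$ *grid times*. The splitting procedure takes a starting grid time $t_0$, a point $z$, levels $0=h_0<h_1<\dots<h_{r-1}$, and powers of two $N_1\le\dots\le N_r$.

It starts $N_1$ independent Brownian paths at $W_{t_0}=z$. These form generation $1$. In round $i$, it queries $G_t$ at all positive grid times along all paths of generation $i$. If $i<r$, each such path is cut at the first positive grid time, at or after its birth, with $G_t>h_i$. It is replaced by $N_{i+1}/N_i$ independent continuations from that point, which belong to generation $i+1$.

An uncut path of generation $i$, joined to its ancestors, gets weight $1/N_i$. For a function $F$ of the path at grid times, let $\hat F$ be the weighted sum of $F$ over the uncut paths. Along any path, let $N(t)=N_{i+1}$ if exactly $i$ of the levels $h_1,\dots,h_{r-1}$ have been exceeded at grid times in $[t_0,t]$.

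**Lemma 5.** *Condition on $W_{t_0}=z$, and let $F_t$ be the expectation of $F$ given the path up to time $t$. Then $\mathbb E\hat F=\mathbb EF$ and*
$$\operatorname{Var}\hat F=\sum_{\text{grid }t\in[t_0,1)}\mathbb E\,\frac{(F_{t+1/T}-F_t)^2}{N(t)}.$$
*If $Z\le1$ and $z\sim\mathcal N(0,t_0I)$, then generation $i$ has expected size at most $TN_ie^{-h_{i-1}L^2}$.*

*Proof.* Reveal the system in order of time. Splitting preserves weight, so the weighted sum of $F_t$ over the paths alive at time $t$ is a martingale. This gives the mean.

The living paths move independently and have weights $1/N(t)$. So the conditional variance of one step is the weighted sum of $\operatorname{Var}(F_{t+1/T}\mid\text{past})/N(t)$. The formula for the mean, applied to this quantity, gives the variance.

For $i\ge2$, the same formula shows that generation $i$ has expected size $N_i\Pr[\max_tG_t>h_{i-1}]$. Finally, $\Pr[G_t>h]\le Ze^{-hL^2}$ by Markov's inequality. ∎

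**Lemma 6.** *Let $g$ and $\theta$ be as in Theorem 4. Suppose that $0=h_0<\dots<h_r$, that $g\le h_rL^2$, and that $\kappa_\theta(h_i)\le c+h_{i-1}$ for $1\le i\le r$. Then $r$ rounds and $\mathrm{poly}(L,r)e^{cL^2}$ queries produce $\hat\nu$ with $\mathbb E|\hat\nu(A)-\nu_g(A)|\le L^{-5}$ for all Borel $A$.*

*Proof.* Split from $t_0=0$ with $T=\lceil L^2\rceil$. Let $N_i$ be $40rTL^{10}e^{(c+h_{i-1})L^2}$, rounded up to a power of two. Set $\hat\nu(A)=\hat F$ for $F=e^{g(W_1)}\mathbf 1_A(W_1)$, so that $0\le F_t\le M_t$.

If $i\ge1$ is the least index with $G_t\le h_i$, then $N(t)\ge N_i$. So Lemma 5, (2) and Theorem 4 give
$$\operatorname{Var}\hat F\le e^2\sum_t\mathbb E\frac{M_t^2}{N(t)}\le e^2T\sum_{i=1}^r\frac{e^{\kappa_\theta(h_i)L^2}}{N_i}\le\frac{L^{-10}}4,$$
where the term $t=0$ uses $M_0\le1$. Lemma 5 bounds the expected number of queries by $\mathrm{poly}(L,r)e^{cL^2}$. We abort and return zero before exceeding $2L^5$ times this bound. This adds at most $L^{-5}/2$ to the error. ∎

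**Theorem 7 (Sampling in $r$ Rounds).** *Let $c>1/8$, $y_0=\frac12$ and $y_{i+1}=\sqrt{2c+2y_i-1}$. If $y_r\ge1+L^{-1/2}$, then for every $L$-Lipschitz $g$, $r$ rounds and $\mathrm{poly}(L,r)e^{cL^2}$ queries produce a measure accurate for $\nu_g$. For large $L$, the condition holds with $c=\frac18+2^{2-r}$.*

*Proof.* Put $h_i=y_i-\frac12$, so that $\kappa_0(h_i)=c+h_{i-1}$. Query $g(\xi)$ in round one. For every integer $b$ within $2L^2$ of $g(\xi)$, run Lemma 6 on $\min(g-b,h_rL^2)$. These runs proceed in parallel. They can start in round one, because their first queries do not depend on $b$.

Let $b_*=\lceil\ln Z\rceil$. For $b\ge b_*$ the hypotheses of Lemma 6 hold. By (3) at $t=1$, the truncation removes only an $o(1)$ fraction of the mass. So with probability $1-o(1)$, all these runs return mass $Ze^{-b}+o(1)$.

Keep the largest $b$ whose run returns mass at least $1/4$, and multiply its output by $e^b$. Since $Ze^{-b_*}\in(1/e,1]$, this $b$ is $b_*$ or $b_*+1$. Both give accurate measures.

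For the last claim, put $\varepsilon=c-\frac18$. The $h_i$ increase and satisfy $h_{i+1}(1+h_{i+1})=2h_i+2\varepsilon$. We may assume $h_r<1$. Let $q(h)=h/(1-h)^2$. For $h\in[0,1)$,
$$2q\Big(\frac{h(1+h)}2\Big)=q(h)\,\frac{1+h}{(1+h/2)^2}\le q(h).$$
So $q(h_{i+1})\ge2q(h_i)$, and also $q(h_1)\ge2\varepsilon$. For $\varepsilon=2^{2-r}$ we get $q(h_r)\ge4$, and hence $y_r>1.1$. ∎

We have $y_1=1$ at $c=\frac12$, and $y_2=1$ at $c=2-\sqrt3$. With Lemma 2 and Theorem 3, this proves parts 1–3 of Theorem 1.

**Remark.** At $c=0.165$ we have $y_4>1$, so four rounds are exponentially better than two. Taking $r=\lceil2\log_2L\rceil$ gives $\mathrm{poly}(L)e^{L^2/8}$ queries in every dimension. This is within a polynomial factor of the optimum in [Ven26].

## 5 The Hierarchy Collapses

**Theorem 8 (Sampling in Constantly Many Rounds).** *If $\ln n=o(L^2)$, then the Gaussian problem can be solved with error $o(1)$ using $500$ rounds and $e^{(1/8+o(1))L^2}$ queries.*

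With Lemma 2 and Theorem 3(i), this gives part 4 of Theorem 1. Set
$$t_0=\tfrac15,\qquad\zeta=10^{-6},\qquad\theta=\zeta^2/200,\qquad T=5\lceil nL\rceil^4.$$
Fix $\varepsilon\in(0,0.01]$. We will reach the exponent $\frac18+6\varepsilon+o(1)$ with a number of rounds that does not depend on $\varepsilon$. Until the last step of the proof, we assume $L^{-4}\le Z\le1$.

To work with gradients, let $\bar g(x)=\mathbb Eg(x+\delta_0\xi)$ with $\delta_0=1/(L\sqrt n)$. Then $|\bar g-g|\le1$. Put $w_t=\nabla\bar g(X_t)/L$, so $|w_t|\le1$. The vector $(g(x+\delta_0\xi)-g(x))\xi/(\delta_0L)$ has mean $\nabla\bar g(x)/L$ and second moment at most $3n^2$. So one batch of $\mathrm{poly}(n,L)$ queries estimates $w_t$ to within $o(1)$, with probability $1-o(1)$.

**Lemma 9 (Typical Paths).** *With $\Pi$-probability $1-o(1)$, all of the following hold.*

*(a) For all $t$, $\ \ell_t=\frac12\int_0^t|v_s|^2ds+o(1)$.*

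*(b) At all positive grid times, $\ G_t-o(1)\le\ell_t\le\kappa_0(G_t)+o(1)$.*

*(c) For $t_0\le t\le t'\le1$, $\ G_{t'}-G_t=\int_t^{t'}\frac{\langle v_s,w_s\rangle}{2\sqrt s}\,ds+o(1)$.*

*(d) For $t,t'\ge t_0$ with $|t-t'|\le1/T$, $\ |w_t-w_{t'}|=o(1)$.*

*(e) $1-|v_{t_0}|\le7(1-2G_1)+o(1)$.*

The proof is in Appendix A.2. We call such paths *typical*.

We call $z=W_{t_0}$ the *root* of a path. Both $\ell_{t_0}$ and $u=v_{t_0}$ are functions of the root. A root is *steep* if $1-|u|^2\le\zeta^2/4$. By (e), a typical path with $G_1\ge(1-\theta)^2/2$ has a steep root.

### 5.1 Gradients Reveal the Drift

For $h\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$, the *$h$-ladder* consists of the levels $h_i=(4/3)^{i-1}h$ for $1\le i\le99$. Its top level is at least $h/\zeta^2$. Let $h(t)$ be the highest of these levels that $G$ has exceeded at a grid time in $[t_0,t]$, or $0$ if there is none. A path is *covered* at a grid time $t$ if
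$$\ell_t\le\tfrac18+2\varepsilon+h(t).$$
Informally, splitting can follow a path for as long as it is covered.

**Lemma 10.** *Consider a typical path with a steep root such that $|v_t-u|\le\zeta$ for all $t\in[t_0,1)$. For large $L$, there are a ladder and a grid time $\sigma\geq t_0$ such that $|w_\sigma-u|\le0.005$ and the path is covered at every grid time in $[t_0,\sigma]$.*

*Proof.* On $[t_0,1)$ we have $|v_t|^2\ge1-4\zeta$. Let $t_1$ be the first grid time with $\ell_t\ge\frac18+\varepsilon$. By (a), $t_1\in[\frac14,\frac12]$ and $\ell_{t_1}=\frac18+\varepsilon+o(1)$. By (a), (b) and (6), at every positive grid time
$$\ell_t\le\tfrac18+\tfrac34(G_t)_++o(1).\tag{7}$$
Together with (b), this gives $\varepsilon<G_{t_1}<1$. Choose the ladder with $h<G_{t_1}\le2h$.

We claim that the path is covered at all grid times in $[t_0,t_1+2h/\zeta^2]$. Before $t_1$, this holds by the definition of $t_1$. From $t_1$ on, $h(t)\ge h$. If $h(t)$ is not the top level, then $G_t\le\frac43h(t)$, and (7) applies. If it is the top level, then (a) gives
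$$\ell_t\le\tfrac18+\varepsilon+(t-t_1)/2+o(1)\le\tfrac18+2\varepsilon+h(t).$$

We next find a time $s<1$ in this range with $\langle v_s,w_s\rangle>1-8\zeta$. Suppose there is none.

*Case $h<\zeta^2$.* Put $D=h/\zeta<\zeta$, and let $t_2$ be the last grid time not exceeding $t_1+D$. Since $t_1\ge\frac14$, (c) gives
$$G_{t_2}\le2h+(1-8\zeta)D+o(1)=(1-6\zeta)D+o(1).$$
As $\kappa_0(x)=\frac18+x(1+x)/2$ for $x\ge0$, (b) gives $\ell_{t_2}\le\frac18+(1-5\zeta)D/2+o(1)$. But (a) gives $\ell_{t_2}\ge\frac18+\varepsilon+(1-4\zeta)D/2-o(1)$, a contradiction.

*Case $h\ge\zeta^2$.* Now the range includes time $1$. Let $t_2$ be the first grid time after $1-\zeta$. By (b), (a) and $G_1=\ell_1$,
$$G_1-G_{t_2}\ge\ell_1-\ell_{t_2}-o(1)\ge(1-4\zeta)\zeta/2-o(1).$$
By (c), the left side is at most $(1-8\zeta)(1+\zeta)\zeta/2+o(1)$, again a contradiction.

At the time $s$ just found, $|v_s-w_s|^2\le16\zeta$, so $|w_s-u|\le0.004+\zeta$. By (d), the last grid time $\sigma\le s$ has the required properties. ∎

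### 5.2 Screening the Roots

An approximate drift gives a checkable lower bound on $\ell_{t_0}$. We use this to recognize roots that carry a large mass.

**Lemma 11.** *For each $k\in[-2\varepsilon,\frac18]$ there is a $102$-round randomized test on roots with the following properties.*

- ***Efficiency:*** *For $z\sim\mathcal N(0,t_0I)$, it makes at most $e^{(1/8+3\varepsilon-k+o(1))L^2}$ queries in expectation.*
- ***Soundness:*** *A root $z\sim\mathcal N(0,t_0I)$ passes with probability at most $2e^{(0.013-k)L^2}$.*
- ***Completeness:*** *Outside a set of roots of $\Pi$-probability $o(1)$, every steep root with $\ell_{t_0}\ge k$ passes with probability $1-o(1)$.*

*Proof.* For each ladder, run $100$ rounds of splitting from $(t_0,z)$. Take $N_i$ to be $e^{(1/8+3\varepsilon-k+h_{i-1})L^2}$, rounded up to a power of two. In one more round, estimate $w_t$ at every point queried so far. Project the estimates onto the unit ball and call the results *candidates*. In the last round, use $\lceil L^2\rceil$ samples per candidate $u'$ to estimate its score
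$$S(u')=L^{-2}\,\mathbb E\,g\Big(z+\tfrac45Lu'+\sqrt{\tfrac45}\,\xi\Big)-\tfrac25|u'|^2.$$
The root passes if some estimated score is at least $k-0.012$.

*Efficiency* follows from Lemma 5, since $\ln T=o(L^2)$.

*Soundness.* By (1), each score estimate errs by more than $0.001$ with probability $e^{-\Omega(L^4)}$. This is negligible even after multiplying by the expected number of candidates. Shifting the Gaussian that defines $M_{t_0}$ and applying Jensen's inequality shows that $S(u')\le\ell_{t_0}$. So a root that passes with correct estimates has $\ell_{t_0}\ge k-0.013$. Markov's inequality finishes the argument, since $\mathbb EM_{t_0}\le1$.

*Completeness.* Discard the roots given which the path is typical with $\Pi$-probability less than $3/4$. They have $\Pi$-probability $o(1)$. Fix a remaining steep root with $\ell_{t_0}\ge k$, and condition on it.

Since $v$ is a martingale in the unit ball,
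$$\mathbb E_\Pi|v_t-u|^2\le1-|u|^2\le\zeta^2/4.\tag{8}$$
By Doob's inequality, the hypotheses of Lemma 10 hold with $\Pi$-probability at least $1/2$. Let $\sigma$ be the first grid time from $t_0$ on with $|w_\sigma-u|\le0.005$. For a given ladder, let $E$ be the event that $\sigma$ exists and the path is covered at all grid times in $[t_0,\sigma]$. The number of ladders depends only on $\varepsilon$, so some ladder has $\Pi(E)\ge p$ for a constant $p=p(\varepsilon)>0$.

Apply Lemma 5 to this ladder with $F=M_\sigma\mathbf 1_E$. The mean is $M_{t_0}\Pi(E)\ge pM_{t_0}$. The increment $F_{t+1/T}-F_t$ vanishes if $\sigma\le t$ or if the path is not covered at $t$. Otherwise $0\le F_{t+1/T}\le M_{t+1/T}$, and being covered gives $M_t\le e^{(k-\varepsilon)L^2}N(t)$. By (2),
$$\operatorname{Var}\hat F\le e^2Te^{(k-\varepsilon)L^2}M_{t_0}\le e^2Te^{-\varepsilon L^2}M_{t_0}^2.$$
So $\hat F>0$ with probability $1-o(1)$, which means that some simulated path lies in $E$. Hence, with probability $1-o(1)$, some candidate is within $0.005+o(1)$ of $u$.

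It remains to bound the score of this candidate. By (3),
$$\ell_{t_0}=\mathbb E_\Pi\Big[G_1-\tfrac12\int_{t_0}^1|v_t|^2dt\Big],\qquad W_1=z+L\int_{t_0}^1v_t\,dt+B_1-B_{t_0}.$$
Using (8), the bound $\mathbb E_\Pi|v_t|^2\ge|u|^2$ and the Lipschitz property, we get $\ell_{t_0}\le S(u)+\zeta$. The score is $2$-Lipschitz on the unit ball. So the candidate has score at least $k-0.011$, and the root passes with probability $1-o(1)$. ∎

### 5.3 The Sampler

*Proof of Theorem 8.* Let $H=(1-\theta)^2L^2/2$ and $\varphi=(1-e^{H-g})_+$. Write $\nu_g=\nu^-+\nu^+$, where $\nu^-=e^{\min(g,H)}\gamma$ and $\nu^+=\varphi\,\nu_g$. We estimate the two parts in parallel and add the results.

*The lower part.* Apply Lemma 6 to $\min(g,H)$ with $c=\frac18$, $h_1=\theta^2/2$ and $h_{i+1}=\min(\frac43h_i,\frac12)$, stopping at level $\frac12$. We have $\kappa_\theta(h_1)=\frac18$, and (6) gives the remaining conditions. This takes at most $230$ rounds. The output is accurate for $\nu^-$ because $Z\ge L^{-4}$.

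*The upper part.* For $k\in\varepsilon\mathbb Z\cap[-2\varepsilon,\frac18]$, let $\omega_k(x)=(1-|x-k-\varepsilon|/\varepsilon)_+$. This function is supported on $[k,k+2\varepsilon]$. The sum of the $\omega_k$ is at most $1$ everywhere and equals $1$ on $[-\varepsilon,\frac18]$.

For each $k$, draw $R_k=\lceil e^{(k+3\varepsilon)L^2}\rceil$ independent roots from $\mathcal N(0,t_0I)$ and apply the test of Lemma 11. For each root $z$ that passes, apply Theorem 7 with $r=9$ to the function $\xi\mapsto g(z+\sqrt{4/5}\,\xi)$, whose Lipschitz constant is $\sqrt{4/5}\,L$. Independent parallel runs provide two things:

- an estimate $\hat M$ that equals $(1+o(1))M_{t_0}$ except with probability $e^{-L^3}$, obtained as the median of $O(L^3)$ runs;
- a point $x$ whose law is $o(1)$-close to the $\Pi$-law of $W_1$ given the root.

Query $g(x)$, and add to $\hat\nu^+$ an atom at $x$ of mass
$$R_k^{-1}\,\omega_k(L^{-2}\ln\hat M)\,\hat M\,\varphi(x).$$

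This takes $112$ rounds. The tests make at most $e^{(1/8+6\varepsilon+o(1))L^2}$ queries in expectation. The expected number of passing roots is at most $e^{(0.013+3\varepsilon+o(1))L^2}$. Each costs $e^{(0.10625+o(1))L^2}$ queries, since $\frac45(\frac18+2^{-7})=0.10625$. As $0.013+0.10625<\frac18$, these runs fit within the same bound.

We now check accuracy. Let $\pi_k(z)$ be the probability that $z$ passes test $k$. The $\omega_k$ are Lipschitz, their number is bounded, and $\mathbb EM_{t_0}=Z$. So replacing $\hat M$ by $M_{t_0}$, and $x$ by an exact sample, changes the mean of $\hat\nu^+(A)$ by $o(Z)$. This gives
$$\mathbb E\hat\nu^+(A)=Z\,\mathbb E_\Pi\Big[(\varphi\mathbf 1_A)(W_1)\sum_k\omega_k(\ell_{t_0})\,\pi_k(W_{t_0})\Big]+o(Z).$$

A typical path with $\varphi(W_1)>0$ has a steep root, and by (a) it has $\ell_{t_0}\in[-\varepsilon,\frac18]$. Moreover, $\omega_k(\ell_{t_0})>0$ implies $\ell_{t_0}\ge k$. By completeness, the inner sum is $1-o(1)$ whenever $\varphi(W_1)>0$, apart from an event of $\Pi$-probability $o(1)$. Hence $\mathbb E\hat\nu^+(A)=\nu^+(A)+o(Z)$.

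The atoms are independent, and each has mass at most $e^{-\varepsilon L^2}$. So the variance is $O(Ze^{-\varepsilon L^2})=o(Z^2)$, and $\hat\nu^+$ is accurate for $\nu^+$. It stays accurate if we abort and return zero before exceeding $L$ times the bound on the expected number of queries.

*Removing the assumption on $Z$.* Query $g(\xi)$. For every integer $b$ within $2L^2$ of this value, run the procedure above on $g-b$, in parallel. Let $\hat Z_b$ be $e^b$ times the mass returned.

Assume $|\ln Z-g(\xi)|\le L^2$. Then $\mathbb E\hat Z_b=O(Z)$ for every $b$. Indeed, without the abort the lower part is unbiased for a measure of mass at most $Ze^{-b}$. The upper part has expected mass $O(Ze^{-b}+e^{L^2-L^3})$, because Theorem 7 needs no normalization.

For $b=\lceil\ln Z\rceil$ the run is accurate. So $\hat Z=\max_b\hat Z_b$ lies in $[Z/2,L^3Z]$ with probability $1-o(1)$. Then $g-\ln(2\hat Z)$ satisfies our assumption, and we run the procedure on it once more and sample from the result.

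The total is at most $1+2\cdot230<500$ rounds for every fixed $\varepsilon$. Letting $\varepsilon\to0$ slowly enough completes the proof. ∎

**Remark.** The collapse concerns the exponent. We do not know whether constantly many rounds can come within a polynomial factor of $Q_\infty$. The exact exponent for two rounds also remains open.

## 6 Related Work

Ma et al. [MCJ+19] showed that non-convex sampling can be faster than optimization, and Talwar [Tal19] gave a simpler separation using $\mathcal F_{Lip}$. The closest result to ours is that of Vence-Nogueira [Ven26], to whom the exponent $1/8$ is due. It determines the Gaussian complexity up to a constant factor, even for exact sampling, with no limit on rounds. Our samplers are approximate, and Theorem 3(i) is the counterpart on the ball of the lower bound there. The sample size needed by importance sampling is studied in [CD18].

Mathé and Novak [MN07] separate adaptive from non-adaptive integration for densities on the ball that are both log-concave and log-Lipschitz. Lower bounds for parallel log-concave sampling appear in [Dog26]. Query bounds for smooth non-log-concave targets are given in [Cha24, HB25, HZ25]. We know of no earlier bounds for general Lipschitz potentials that distinguish between fixed numbers of rounds.

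Several of our tools are borrowed. Splitting goes back to Kahn and Harris [KH51]; see also [AV94, GHSZ99]. Revealing one hidden direction per round follows Nemirovski [Nem94]. The proof of Theorem 4 differentiates the square root of an entropy, as Otto and Villani do [OV00], along a Schrödinger bridge (see [Con19]). It is close in spirit to Davies's method for heat kernel bounds [Dav87]. The link between near-equality in the log-Sobolev inequality and a nearly constant drift is from Eldan, Lehec and Shenfeld [ELS20]. Lemma 9(c) is a forward–backward martingale decomposition in the style of Lyons and Zheng [LZ88].

## A Deferred Proofs

### A.1 Proof of Lemma 2

Let $R=\sqrt d-10L=(1-o(1))\sqrt d$. For $x\in\mathbb R^{d+2}$, let $\Phi(x)$ be the first $d$ coordinates of $x/\max(|x|,R)$. This map is $1/R$-Lipschitz, so $g=-\lambda f\circ\Phi$ is $(1+o(1))L$-Lipschitz. We sample $x$ from $\nu_g/Z$ and return $\Phi(x)$.

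The first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$ are uniform on the ball. The direction and norm of a Gaussian are independent. So, conditioned on $|x|\ge R$, the output has law exactly $\mathcal D_f^\lambda$.

Since $\mathbb E|\xi|\ge\sqrt d$, (1) gives $\gamma(|x|<R)\le e^{-50L^2}$. It also gives $\int e^{2g}d\gamma\le e^{3L^2}Z^2$ for large $d$. By Cauchy–Schwarz, $\nu_g(|x|<R)=o(Z)$. ∎

### A.2 Proof of Lemma 9

*(a)* This follows from (3) and Doob's inequality, since the martingale term has variance at most $L^{-2}$.

*(b)* Put $\beta=L^{-2}\ln(TL^7)=o(1)$. We have $\mathbb E_\Pi[e^{g(X_t)}/M_t]=1$, so $\Pi(G_t>\ell_t+\beta)\le1/(TL^7)$. By Theorem 4,
$$\Pi\big(G_t\le h,\ \ell_t>\kappa_0(h)+\beta\big)\le\frac{\mathbb E[M_t^2\,\mathbf 1_{G_t\le h}]}{Ze^{(\kappa_0(h)+\beta)L^2}}\le\frac1{TL^3}.$$
Take a union bound over the grid times and over $h\in L^{-2}\mathbb Z\cap[-1,2]$. This proves the lower bound, and the upper bound when $G_t\le1$. When $G_t>1$, the upper bound follows from (a).

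*(c)* Under $\Pi$, $dX_t=-\frac{X_t}{2t}dt+t^{-1/2}(Lv_t\,dt+dB_t)$. Itô's formula gives
$$\bar g(X_{t'})-\bar g(X_t)=\int_t^{t'}\Big(\frac{\mathcal A\bar g(X_s)}{2s}+\frac{L^2\langle v_s,w_s\rangle}{\sqrt s}\Big)ds+\text{a martingale increment}.$$
Read backwards from $t=1$, the process $X$ is still an Ornstein–Uhlenbeck process under $\Pi$, because $\Pi$ reweights only its starting point $X_1$. Hence
$$\bar g(X_t)-\bar g(X_{t'})=\int_t^{t'}\frac{\mathcal A\bar g(X_s)}{2s}\,ds+\text{a backward martingale increment}.$$
Both martingales have quadratic variation at most $L^2\ln5$ on $[t_0,1]$. So their suprema are $o(L^2)$ with probability $1-o(1)$. Subtract the second identity from the first, divide by $2L^2$, and use $|g-\bar g|\le1$.

*(d)* The map $\nabla\bar g/L$ is $L\sqrt n$-Lipschitz. With probability $1-o(1)$, $B$ oscillates by $O(\sqrt{(n+\ln T)/T})$ on every interval of length $1/T$, and $\sup_t|W_t|=O(L+\sqrt n)$. So for $t\ge t_0$, $X$ oscillates by $O(\sqrt{(n+\ln T)/T}+(L+\sqrt n)/T)$ on such intervals. This is $o(1/(L\sqrt n))$.

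*(e)* Let $K_t$ be the Hessian of $\ln M_t$ in $W_t$. Itô's formula gives $L\,dv_t=K_t\,dB_t$. Since $|v_t|\le1$, it follows that $\mathbb E_\Pi\int_0^{t_0}\|K_t\|_{HS}^2\,dt\le L^2$. Differentiating the Gaussian integral for $M_t$ shows that under $\Pi$, given the path up to time $t$, $W_1$ has mean and covariance
$$m_t=W_t+(1-t)Lv_t,\qquad(1-t)I+(1-t)^2K_t.$$
For $t\le t_0$, define
$$Y_t=\int_t^{t_0}\langle v_s,v_t\rangle\,ds+(1-t_0)\langle v_{t_0},v_t\rangle-(1-t)|v_t|^2.$$
By (3), $LY_t=\langle m_{t_0}-m_t,v_t\rangle-\langle B_{t_0}-B_t,v_t\rangle$. The conditional covariance of $m_{t_0}$ is at most that of $W_1$. So $\mathbb E_\Pi Y_t^2\le(4+2\mathbb E_\Pi\|K_t\|_{HS})/L^2$, and $\int_0^{t_0}|Y_t|\,dt=o(1)$ with probability $1-o(1)$.

Since $|v|\le1$, the definition of $Y_t$ gives
$$(1-t_0)(1-|v_{t_0}|)\le1-|v_t|^2+|Y_t|.$$
Integrate over $[0,t_0]$ and apply (a) at time $1$. This yields $t_0(1-t_0)(1-|v_{t_0}|)\le1-2G_1+o(1)$. The claim follows because $t_0(1-t_0)>1/7$. ∎
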